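# Recursive Stochastic Knowledge Graphs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Yang and Mazaitis showed that inference in a stochastic deductive knowledge graph takes linear time if the theory is polytree-limited and non-recursive. We show that nearly linear time remains possible with recursion, including tail recursion on binary predicates and arbitrary nonlinear recursion on unary predicates. Every answer probability, however small, is computed to relative error $\varepsilon$. The running time depends only polylogarithmically on $1/\varepsilon$ and on the mean size of a proof. The main step is a nearly linear-time algorithm that approximates each entry of $b(I-A)^{-1}$ to relative error, for nonnegative matrices $A$ that need not be symmetric or normalized.

## 1 Introduction

### 1.1 Motivation

TensorLog (Cohen, Yang and Mazaitis, 2017) answers a logical query by adding up the weights of its proofs. Its central guarantee, Theorem 2 of that paper, is that this takes linear time for non-recursive polytree-limited theories. Many natural theories are recursive, however, and Figure 1 gives an example.

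```
path(X,Y)  :- edge(X,Y).
path(X,Y)  :- edge(X,Z), trusted(Z), path(Z,Y).
trusted(X) :- seed(X).
trusted(X) :- sponsor(X,U), trusted(U), path(X,V), seed(V).
```
*Figure 1: A theory with tail recursion and nonlinear mutual recursion.*

TensorLog unrolls such a theory to a fixed depth and makes a pass over the database at each level. An answer $n$ edges away from the query constant needs depth $n$ to receive any weight, so this can take quadratic time. The first two clauses, with `trusted` removed, already show the problem.

Those clauses describe a linear system, so one might try a fast solver for directed graphs. These solvers control the error in a norm. A distant answer can have probability $2^{-\Theta(n)}$, and resolving it again costs a factor of at least $n$ in their time bounds. Such answers matter in learning, because the cross-entropy loss takes the logarithm of their probability.

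### 1.2 Approach and Contributions

In Section 2 we define *regular* theories, which include Figure 1 and all non-recursive polytree-limited theories. Our main result is that inference for regular theories takes nearly linear time, with no depth bound. The same method takes nearly cubic time on every polytree-limited theory. Nearly linear time for all of them would give a nearly linear-time algorithm for detecting triangles.

Section 3 presents the algorithm. We cover a weighted directed graph by a sequence of overlapping blocks. Inside a block, the unknowns have comparable magnitudes, so a solver with additive error is adequate there. One pass through the sequence accounts for all walks except a set of very small weight. Passes at successively smaller scales then recover every unknown, and each block takes part in only a few of them. A second use of the same cover handles unnormalized weights. Finally, nonlinear recursion reduces to logarithmically many linear problems.

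Section 4 compares the result with earlier work and identifies the ideas we borrow.

## 2 Background

### 2.1 Stochastic deductive KGs

A *stochastic deductive knowledge graph* (SDKG) consists of a database $\mathcal{DB}$ and a theory $\mathcal T$. The database holds unary and binary facts over constants $\mathcal C$, and each fact $g$ has a weight $\theta_g>0$. The theory is a set of function-free Horn clauses over unary and binary predicates. As in TensorLog, clauses contain no constants, and the head variables are distinct and occur in the body. We may assume that no predicate has both facts and clauses.

The *factor graph* of a clause joins each body literal to its variables, with one edge per argument. A theory is *polytree-limited* if these graphs are forests, which is the property that TensorLog's algorithm uses. We may assume that they are trees: two components can be joined by literals `hub(X,H), hub(Y,H)`, where `hub` links every constant to one new constant with weight 1.

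A *proof* of a ground atom $f$ is a finite tree of ground clause applications whose leaves are database facts. Its *size* is its number of nodes, and its weight is the product of its leaf weights. Let $w(f)$ be the total weight of the proofs of $f$. The *answers* to a query $Q=p(c,Y)$ or $Q=p(Y)$ are its provable instances, and
$$\Pr(f\mid Q)=w(f)/Z,\qquad Z=\sum_{\text{answers }f}w(f).$$
An answer may have infinitely many proofs. We assume $0<Z<\infty$, so that these probabilities are defined. The *mean proof size* of $f$ is the expected size of a proof of $f$ drawn in proportion to its weight.

### 2.2 Regular theories

Treat a binary predicate and its transpose as two predicates. In a clause with head $p(X,Y)$, the path from $X$ to $Y$ in the factor graph is the *spine*, and the subtrees hanging from it are *branches*. A clause with a unary head has only branches.

We say that $p$ *calls* the predicates on the spines of its clauses, each oriented from $X$ to $Y$. A call is *recursive* if it stays within one strongly connected component of the resulting call graph. It is a *tail call* if its literal is the only body literal containing $Y$, and a *head call* if it is the only one containing $X$.

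A polytree-limited theory is **regular** if, in each component, either all recursive calls are tail calls or all are head calls. Recursion through branches and unary predicates is unrestricted.

We write $\|\mathcal T\|$ for the number of vector operations obtained by inlining the non-recursive calls, as in Section 3.1. It does not depend on the database. For a non-recursive theory it is at most proportional to the size of TensorLog's unrolled function, and we read the original theorem as the bound $O(\|\mathcal T\|\,|\mathcal{DB}|)$. The appendix explains why the inlined size is the appropriate measure.

### 2.3 Complexity of reasoning with recursive SDKGs

As in the original theorem, arithmetic has unit cost. Time means operations on a real RAM. We write $\operatorname{polylog}(x_1,\dots,x_k)$ for a fixed polynomial in $\log x_1,\dots,\log x_k$. Throughout, $\varepsilon,\delta\in(0,\frac12]$ and $U\ge4$, and the bounds $L$, $U$ and $\kappa$ below are given with the input.

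**Theorem 1.** *Consider an SDKG with a polytree-limited theory, recursive or not, and weights at most $U$. Let $Q$ be a query whose answers all have mean proof size at most $L$. Put $N=\|\mathcal T\|\,|\mathcal{DB}|$ if $\mathcal T$ is regular, and $N=|\mathcal T|\,|\mathcal C|^3+|\mathcal{DB}|$ otherwise. With probability at least $1-\delta$, all the values $\Pr(f\mid Q)$ can be computed within a factor $1\pm\varepsilon$ in total time*
$$N\cdot\operatorname{polylog}(N,\;L,\;1/\varepsilon,\;1/\delta,\;\log U).$$

No lower bound on the weights or probabilities is needed, and the weights need not be normalized. For a fixed regular theory and polynomial $L$, the time is nearly linear in $|\mathcal{DB}|$ even if the weights are exponentially large. Approximation is natural here, since nonlinear recursion can give irrational probabilities from rational weights.

The proof rests on a result about matrices. For a nonnegative matrix $A$, write $A^*=\sum_{k\ge0}A^k$.

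**Theorem 2.** *Let $A$ be an $n\times n$ matrix with entries in $[0,U]$, and let $m$ be $n$ plus the number of nonzero entries. Suppose $A^*(v,v)\le\kappa$ for all $v$. Given a row vector $b\ge0$, with probability at least $1-\delta$ one can compute $\hat x$ satisfying*
$$(1-\varepsilon)\,bA^*\le\hat x\le bA^*$$
*in every entry, in time $m\cdot\operatorname{polylog}(m,\kappa,1/\varepsilon,1/\delta,\log U)$.*

Only the diagonal of $A^*$ is constrained. If $A$ has spectral radius at most $1-\gamma$, then $\kappa=1/\gamma$ is valid, although the condition number of $I-A$ may be exponential in $n$.

Theorems 1 and 2 are proved in Section 3. The next two statements are proved in the appendix. The first shows that gradients are as cheap as inference.

**Corollary 3.** *In Theorem 1, suppose the mean squared proof size of every answer is at most $L^2$. Let $y$ be a probability distribution on the answers. The gradient of $-\sum_f y_f\log\Pr(f\mid Q)$ with respect to all the parameters $\log\theta_g$ can be computed to $\ell_1$ error $\varepsilon$, with the same bounds on time and failure probability.*

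The second shows that some restriction on recursive calls is needed, barring a breakthrough in triangle detection.

**Theorem 4.** *There is a fixed polytree-limited theory with four clauses such that the conclusion of Theorem 1 with $N=|\mathcal{DB}|$ would detect triangles in $m$-edge graphs in time $m\operatorname{polylog}m$.*

## 3 Efficient inference for recursive SDKGs

In this section $\tilde O$ hides the polylogarithmic factors of the statement being proved. Each randomized subroutine uses fresh randomness and is run with failure probability $\delta$ divided by a bound on the number of calls. We then argue on the event that all calls succeed.

### 3.1 Numeric encoding of theories

A *quadratic system* has the form
$$x=F(x)=c+Bx+G(x,x),$$
where $G$ is bilinear and all coefficients are nonnegative. A *derivation tree* for $x_i$ chooses a monomial of $F_i$, and recursively a derivation tree for each factor of that monomial. Its weight $w(\tau)$ is the product of the chosen coefficients, and $|\tau|$ is its number of nodes. The least solution in $[0,\infty]^n$ assigns to each unknown the total weight of its finite trees.

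**Lemma 5.** *In time $O(N)$ one can build a quadratic system with $O(N)$ monomials and the following properties. Each answer $f$ has an unknown whose trees are in weight-preserving bijection with the proofs of $f$. A proof of size $s$ corresponds to a tree of size $O(s)$. Each fact has an equation $x_g=\theta_g$, and all other coefficients are 1.*

*Proof.* Let $M_p$ be the matrix of the values $w(p(a,b))$. A clause for $p$ with spine $q_1,\dots,q_k$ contributes
$$D_0M_{q_1}D_1\cdots M_{q_k}D_k$$
to $M_p$. The diagonal matrix $D_i$ holds the entrywise product of the messages from the branches at the $i$-th spine variable. As in belief propagation, each message is an all-ones vector, the vector of a unary predicate, an entrywise product of two messages, or a product $uM_q$ with $u$ a message. The vector of a unary theory predicate is the sum of the messages reaching the head variables of its clauses.

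Introduce unknowns for all messages and unary predicates, once each. For a general theory, also introduce unknowns for every $M_p$ and every partial product along a spine. Each of these $O(|\mathcal T|)$ operations needs $O(|\mathcal C|^3)$ monomials.

For a regular theory, we instead expand each required product $uM_p$ using only vector unknowns. The query $p(c,Y)$ requires one such product, with $u$ the indicator of $c$. If $p$ is a database predicate, we write the product out. Otherwise, let $q,q'$ range over the component of $p$, and introduce fresh vectors $y_q$.

- With tail calls, the clauses say $M_q=S_q+\sum_{q'}E_{qq'}M_{q'}$. Set $y_{q'}=[q'=p]\,u+\sum_qy_qE_{qq'}$, and return $\sum_qy_qS_q$.
- With head calls, they say $M_q=S_q+\sum_{q'}M_{q'}E_{q'q}$. Set $y_q=uS_q+\sum_{q'}y_{q'}E_{q'q}$, and return $y_p$.

Each $S$ and $E$ is a sum of products of matrices $D_i$ and matrices of predicates in lower components. Expand these products from left to right in the same way. Messages are referred to by name, so the expansion terminates. We define $\|\mathcal T\|$ as the number of vector operations generated for the query. Each needs $O(|\mathcal{DB}|)$ monomials.

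In both cases, unfolding the equations for the $y_q$ lists every chain of clause applications within the component exactly once. The other operations choose a clause, bind a variable, or combine subproofs. This gives the bijection. A clause application accounts for $O(1)$ tree nodes per body literal, which gives the size bound. ∎

### 3.2 Walks and sweeps

We now turn to Theorem 2. View $A$ as a weighted graph on a vertex set $V$, so that $A^*(u,v)$ is the total weight of the walks from $u$ to $v$. For $W\subseteq V$, let $A_W$ be the principal submatrix, so that $A_W^*$ sums the walks inside $W$.

Let $\operatorname{vol}(W)=\sum_{v\in W}(1+\operatorname{outdeg}v)$. When passing to a submatrix we keep the original volumes, and we keep $m$ as an upper bound on them. We may assume $m\ge2$.

Two elementary inequalities will be used. First, if $x=bA^*$ with $b\ge0$, then
$$x_u\,A^*(u,v)\le A^*(u,u)\,x_v. \tag{1}$$
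To see this, let $\phi$ be the $b$-weighted sum of the walks that end at their first visit to $u$. Then $x_u=\phi A^*(u,u)$ and $x_v\ge\phi A^*(u,v)$.

Second, every walk is a simple path with a closed walk inserted at each vertex. So under the hypotheses of Theorem 2,
$$A^*(u,v)\le(nU\kappa)^n. \tag{2}$$

Call $A$ **$\kappa$-bounded** if *all* entries of $A^*$ are at most $\kappa$. This property passes to transposes and principal submatrices. The following is the only substantial result that we import.

**Additive solver** (Ahmadinejad, Jambulapati, Saberi and Sidford, 2019). *If $A$ is $\kappa$-bounded and $b\in[0,1]^n$, then with probability at least $1-\delta$ one can compute $bA^*$ to additive error $\eta$ in every entry, in time $m\cdot\operatorname{polylog}(m,\kappa,1/\eta,1/\delta)$.*

This is their solver for the M-matrix $I-A$. Its time depends polylogarithmically on the required residual and on the norms of $A$ and $(I-A)^{-1}$, which here are at most $n\kappa$. The error is at most $n\kappa$ times the residual. The residual can be checked, so repetition gives the stated confidence. Very small entries of $A$ play no role, because deleting those below $\eta/(2n^3\kappa^2)$ changes the answer by at most $\eta/2$.

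A *schedule* is a sequence $C_1,\dots,C_k$ of vertex sets, called *blocks*, which may overlap. It acts on a walk $v_0\cdots v_\ell$ as follows. A pointer starts at position 0. The blocks take turns, and during the turn of $C$ the pointer advances for as long as the vertex under it belongs to $C$. The walk is *finished* if the pointer advances past position $\ell$.

A *sweep* from a row vector $r\ge0$ starts with $y=0$ and $\rho=r$. For each block $C$ in order, it performs
$$h\leftarrow\rho_CA_C^*,\qquad y_C\leftarrow y_C+h,\qquad\rho_C\leftarrow0,\qquad\rho_{V\setminus C}\leftarrow\rho_{V\setminus C}+hA_{C,V\setminus C}. \tag{3}$$

Multiply the weight of each walk by the entry of $r$ at its first vertex. After every turn, $y_v$ is the weight of the finished walks ending at $v$. Likewise $\rho_v$ is the weight of the walks ending at $v$ whose pointer is at their last position. Both claims follow by induction, on splitting a walk at the position where its pointer began the turn. In particular, $y\le rA^*$ and $\rho\le rA^*$.

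### 3.3 Building a schedule

Fix $0<a\le1/(2\kappa)$. For $P\subseteq W\subseteq V$ and an integer $j\ge0$, define the *out-ball*
$$\mathrm B(P,j)=\{v\in W:(\mathbf 1_PA_W^*)_v\ge a^j\}.$$
*In-balls* are defined in the same way from the transpose. A *ball query* in $W$ returns a set $\widehat{\mathrm B}(P,j)$ with
$$\mathrm B(P,j)\subseteq\widehat{\mathrm B}(P,j)\subseteq\mathrm B(P,j+1).$$
It can be answered by estimating $\mathbf 1_PA_W^*$, either to additive error $a^j/4$ or from below within a factor 2. A repeated query reuses its earlier answer.

**Lemma 6.** *Let $A$ be $\kappa$-bounded and $0<\beta\le1$. There is $K=O(\beta^{-1}\log^2m)$, depending only on $m$ and $\beta$, for which one can find a schedule such that:*

1. $\sum_i\operatorname{vol}(C_i)\le(1+\beta)\operatorname{vol}(V)$;
2. *$A^*(u,v)\ge a^K$ whenever $u$ and $v$ share a block;*
3. *for all $u,v$, the unfinished walks from $u$ to $v$ have total weight at most $8m^4\kappa^2a$.*

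*The algorithm makes ball queries with $j\le K$. The total volume of the sets $W$ over all queries, and the remaining time, are $\beta^{-1}\operatorname{vol}(V)\operatorname{polylog}(m,1/\delta)$.*

*Proof.* Put
$$d=\lfloor\log_{4/3}m\rfloor+1,\qquad J=\lceil4d/\beta\rceil,\qquad R=(d+1)(3J+3),\qquad K=4R+1.$$
We build the schedule of a *piece* $W$ recursively, starting with $W=V$. Empty pieces and empty blocks are omitted. Write $\nu=\operatorname{vol}(W)$.

*Cuts.* A *cut* of $W$ is a pair $(X,Y)$ of disjoint subsets such that $A_W^*(u,v)\le a$ for all $u\in X$ and $v\in Y$, and $\operatorname{vol}(W\setminus(X\cup Y))\le\nu/J$.

Any $P$ and $j$ give a cut. Query the out-balls at radii $j,j+3,\dots,j+3J$. The answers are nested, so two consecutive ones, at radii $i$ and $i+3$, differ in volume by at most $\nu/J$. Let $X$ be the inner set and $Y$ the complement of the outer set. The vector $\mathbf 1_PA_W^*$ is at least $a^{i+1}$ on $X$ and less than $a^{i+3}$ on $Y$. So (1) gives $A_W^*(u,v)\le\kappa a^2\le a$. This cut satisfies
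$$X\supseteq\mathrm B(P,j),\qquad W\setminus Y\subseteq\widehat{\mathrm B}(P,j+3J). \tag{4}$$
In-balls give cuts in the same way, with $X$ and $Y$ exchanged in (4).

*Heavy and light vertices.* Sample $O(\log(m/\delta))$ vertices of $W$ in proportion to volume, and query the two balls of radius $R$ around each. Call $s$ *out-heavy* if it lies in at least half of the returned in-balls, and *out-light* otherwise.

A vertex $s$ lies in the true in-ball of $z$ exactly when $z$ lies in the true out-ball of $s$ of the same radius. Apply Hoeffding's inequality to the true balls at radii $R$ and $R+1$. With the required probability, for all $s$,
$$s\text{ out-heavy}\Rightarrow\operatorname{vol}\mathrm B(\{s\},R+1)\ge\tfrac14\nu,\qquad s\text{ out-light}\Rightarrow\operatorname{vol}\mathrm B(\{s\},R)\le\tfrac34\nu.$$
Define *in-heavy* and *in-light* symmetrically.

*Case 1: some $s$ is both out-heavy and in-heavy.* Taking $P=\{s\}$ and $j=R+1$, obtain a cut $(X,Y)$ from out-balls and a cut $(X',Y')$ from in-balls. Both $X$ and $Y'$ have volume at least $\nu/4$. The schedule of $W$ consists of

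- the schedule of $W\setminus X$, then
- the single block $C=W\setminus(Y\cup X')$, then
- the schedule of $W\setminus(Y\cup Y')$.

By (4), $C$ lies in both balls of radius $2R$ around $s$. For $u,v\in C$, inequality (1) gives
$$A_W^*(u,v)\ge A_W^*(u,s)A_W^*(s,v)/\kappa\ge a^{4R+1}.$$
All blocks arise in this case, so property 2 holds.

*Case 2: there is no such $s$.* Then the out-light vertices or the in-light vertices have volume at least $\nu/2$. By symmetry assume the former. We find a cut with both sides of volume at least $\nu/4$.

Start with $P$ equal to the set of out-light vertices and $j=0$. We maintain $\operatorname{vol}\mathrm B(P,j)\ge\nu/4$. If $\operatorname{vol}\widehat{\mathrm B}(P,j+3J)\le3\nu/4$, then (4) gives the required cut.

Otherwise $\mathrm B(P,j+3J+1)$ has volume greater than $3\nu/4$. Split $P$ into two halves of nearly equal cardinality. Since $a\le1/2$, their balls of radius $j+3J+2$ cover $\mathrm B(P,j+3J+1)$. Query both, and replace $P$ by a half whose answer has volume at least $\nu/4$. Increasing $j$ by $3J+3$ restores the invariant.

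After at most $d$ halvings, $P$ is a single out-light vertex and $j+3J+1\le R$. The test must then succeed. With the resulting cut $(X,Y)$, the schedule of $W$ is that of $W\setminus X$ followed by that of $W\setminus Y$.

*Volume and cost.* In both cases the new pieces have volume at most $3\nu/4$, so there are at most $d$ levels. The new pieces and the block, if any, have total volume at most $(1+2/J)\nu$. Property 1 follows from $(1+2/J)^d\le e^{\beta/2}\le1+\beta$. Each level has volume at most $2\operatorname{vol}(V)$, and each piece makes $O(J+\log(m/\delta))$ queries. This gives the cost bound. There are at most $4md\le8m^2$ cuts.

*Unfinished walks.* A *crossing* is a walk inside a piece, from $X$ to $Y$, where $(X,Y)$ is a cut used for that piece. Fix a walk with no crossing as a contiguous subwalk. Say that a sequence of blocks contained in $W'$ *clears* $W'$ if, from any starting position, it finishes this walk or leaves the pointer outside $W'$. A single block clears itself.

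Let $(X,Y)$ be a cut used for a piece containing $W'$. We claim that a sequence clearing $W'\setminus X$, followed by one clearing $W'\setminus Y$, clears $W'$. If the pointer is outside $W'$ after the first sequence, it does not move again. If it is in $W'$, it is in $X$. The second sequence then finishes the walk or moves the pointer out of $W'\setminus Y$. It cannot stop in $W'\cap Y$, because it would have traced a crossing. This proves the claim.

Apply the claim once in Case 2. In Case 1, apply it to $W\setminus Y$ with $(X',Y')$, and then to $W$ with $(X,Y)$. By induction the full schedule clears $V$, which means that it finishes the walk.

Every unfinished walk therefore consists of a prefix, a crossing and a suffix. There are at most $8m^2\cdot m^2$ choices of cut and crossing endpoints. Each choice contributes weight at most $\kappa\cdot a\cdot\kappa$. This proves property 3. ∎

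### 3.4 Linear recursion with bounded walk sums

**Proposition 7.** *If $A$ is $\kappa$-bounded, the conclusion of Theorem 2 holds in time $m\cdot\operatorname{polylog}(m,\kappa,1/\varepsilon,1/\delta)$.*

*Proof.* Let $x=bA^*$ and $\eta=\varepsilon/(44m^6\kappa^2)$. Build one schedule with $\beta=1$ and $a=\eta$. Since $K\log(1/\eta)$ is polylogarithmic, the additive solver answers all ball queries in time $\tilde O(m)$.

The algorithm settles vertices in phases. Let $S$ be the set of unsettled vertices, initially $V$. We maintain
$$r=b_S+\hat x_{V\setminus S}A_{V\setminus S,S},\qquad\mu=\max_{v\in S}r_v.$$
For the analysis, put $z=rA_S^*$. If the settled values were exact, $z$ would equal $x_S$. If $S$ is empty we stop. If $\mu=0$, we set $\hat x_S=0$ and stop.

*One phase.* Sweep $A_S$ from $r$, using the blocks $C_i\cap S$ and rounding down in three places.

- Omit the entries of $r$ below $\eta\mu$ from the initial $\rho$.
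- Compute each $h$ in (3) with the additive solver, to error $\eta\mu/2$. Subtract $\eta\mu/2$ from each entry and replace negative entries by zero.
- Omit every increment to an entry of $\rho$ that is below $\eta\mu$.

The entries of $\rho$ are at most $m\kappa\mu$, so each solve takes time $\tilde O(\operatorname{vol}(C_i))$. After the sweep, settle every $v$ with $y_v\ge\mu/4$, set $\hat x_v=y_v$, and update $r$.

*Accuracy.* The roundings discard at most $n+\sum_i\operatorname{vol}(C_i)\le3m$ amounts, each at most $\eta\mu$. An amount discarded at $u$ would have been propagated along distinct walks from $u$. It therefore lowers any entry of $y$ by at most $\kappa\eta\mu$. Property 3 applies in particular to walks inside $S$. Hence, in every entry,
$$0\le z-y\le3m\kappa\eta\mu+8m^5\kappa^2\eta\mu\le\frac{\varepsilon\mu}{4m}. \tag{5}$$

Each newly settled vertex thus has $(1-\varepsilon/m)z_v\le\hat x_v\le z_v$. A vertex with $r_v=\mu$ is always settled, so there are at most $m$ phases. By induction, after $k$ phases the settled values, and the next vector $z$, lie between $(1-\varepsilon/m)^kx$ and $x$. This gives the required accuracy, including when the algorithm stops with $\mu=0$.

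*Time.* If $v$ remains unsettled, (5) gives $z_v\le\mu/2$. Its updated value of $r_v$ is at most $r_v+(zA_S)_v=z_v$. So $\mu$ at least halves in each phase.

A sweep needs to visit a block only if $\rho$ is nonzero on it at its turn. We find these blocks with a priority queue, filing each vertex with $\rho_v>0$ under the next block that contains it. We store $y$ and $\rho$ sparsely. We keep $r$ in a search tree, so that its entries of size at least $\eta\mu$ can be listed without reading the others.

Every vertex lies in some block, because a walk of length zero has no crossing and is finished. So each listed vertex lies in a visited block. A phase therefore takes time nearly linear in the volume of the blocks it visits.

Suppose a phase visits $C$. Then some $v\in C\cap S$ has $\rho_v\ge\eta\mu$, and so
$$\eta\mu\le z_v\le x_v\le2z_v\le2m\kappa\mu.$$
Fix one vertex $u\in C$, the same for all phases. Property 2 and (1) show that $x_u$ and $x_v$ are within a factor $\kappa\eta^{-K}$ of each other. Thus
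$$\eta^{K+1}\mu/\kappa\le x_u\le2m\kappa^2\eta^{-K}\mu.$$
Since $x_u$ is fixed and $\mu$ at least halves, only $O(K\log(1/\eta))$ phases visit $C$. Summing over the blocks and using property 1 gives time $\tilde O(m)$. ∎

### 3.5 Linear recursion with arbitrary weights

A *scaling* of $A$ is a matrix $DAD^{-1}$ with $D$ positive and diagonal. Scaling preserves the diagonal of $A^*$. It also preserves relative errors, because $bA^*=(bD^{-1})(DAD^{-1})^*D$. It therefore suffices to find a bounded scaling.

A rough solution supplies one. Suppose the diagonal of $M^*$ is at most $\kappa$, and $\frac12\mathbf 1M^*\le\hat x\le\mathbf 1M^*$. Then (1) gives
$$\hat x_uM^*(u,v)/\hat x_v\le2\kappa, \tag{6}$$
so scaling by $\operatorname{diag}(\hat x)$ makes $M$ $2\kappa$-bounded. We apply this to multiples $tA$, with $t$ increasing towards 1.

**Lemma 8.** *Suppose the diagonal of $A^*$ is at most $\kappa$, and $t^2A$ is $2\kappa$-bounded, where $0<t<1$. One can find a scaling in which $tA$ is $2\kappa$-bounded, in time $m\cdot\operatorname{polylog}(m,\kappa,1/\delta,\log(4/t))$.*

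*Proof.* We give a recursive procedure. Its input is a set $W$ and a number $H=2^{2^i}$ such that $A_W$ is $H$-bounded. Its output is a vector between $x/2$ and $x$, where $x=\mathbf 1(tA_W)^*\ge\mathbf 1$. By (6), the call with $W=V$ proves the lemma.

The entries of $A$ are at most $2\kappa/t^2$. By (2), the first call can use
$$i=i_0=O\big(\log m+\log\log(4\kappa/t)\big).$$
Set $\beta=1/i_0$ and take $K$ from Lemma 6. Let $\Lambda$ be the least power of two with $\Lambda\ge4K$, and put $H_0=(32m^5\kappa^2)^{2\Lambda}$.

If $H\le H_0$, use the additive solver with error $1/4$ and subtract $1/4$. This takes time $\tilde O(\operatorname{vol}(W))$, since $\log H_0$ is polylogarithmic.

Otherwise, apply Lemma 6 to the $2\kappa$-bounded matrix $t^2A_W$, with $a=H^{-1/\Lambda}$. Answer the ball queries by Proposition 7, whose cost does not depend on $a$. If $u$ and $v$ share a block, then $A^*(u,v)\ge(t^2A_W)^*(u,v)\ge a^K$. By (1),
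$$A^*(v,u)\le\kappa^2/A^*(u,v)\le\kappa^2H^{1/4}\le\sqrt H.$$
So we can call the procedure on each block $C$ with bound $\sqrt H$. By (6), this gives a $2\kappa$-bounded scaling of $tA_C$.

Now repeat the schedule $6\Lambda$ times, and sweep $tA_W$ from $\mathbf 1$ along this longer schedule. Compute each $h$ in (3) by Proposition 7, using the scaling of its block. Take the relative error to be $1/(4k)$, where $k$ is the total number of turns. All updates are nonnegative and linear, so the result is at least $3/4$ of the exact sweep, and at most the exact sweep.

It remains to bound the unfinished walks. Split such a walk at the positions reached by the pointer after each of the first $6\Lambda-1$ repetitions. This gives $6\Lambda$ consecutive walks, each left unfinished by a single copy of the schedule. By property 3, the unfinished walks from $u$ to $v$ have total weight under $t^2A$ at most
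$$(32m^5\kappa^2a)^{6\Lambda}\le a^{3\Lambda}=H^{-3}.$$
Here we used $H>H_0$. Under $A$, the same walks have total weight at most $H$.

The weight of a walk under $tA$ is the geometric mean of its weights under $t^2A$ and $A$. By Cauchy–Schwarz, these walks have total weight under $tA$ at most $\sqrt{H^{-3}\cdot H}=1/H$. Summing over $u$, the exact sweep misses at most $m/H\le1/4\le x_v/4$ in entry $v$. The output is therefore at least $(3/4)^2x\ge x/2$.

Apart from its recursive calls, a call takes time $\tilde O(\operatorname{vol}(W))$. The recursion has depth at most $i_0$. By property 1, the total volume at each depth is at most $(1+1/i_0)^{i_0}m\le3m$. ∎

*Proof of Theorem 2.* Put $t_0=(1+\frac1{4m\kappa})^{-1}$ and $t_{j+1}=t_j^2$. Let $j$ be least with $t_j\le1/(2mU)$. Then $j=O(\log(m\kappa)+\log\log U)$ and $t_j\ge(2mU)^{-2}$.

The row sums of $t_jA$ are at most $1/2$, so it is 2-bounded. Applying Lemma 8 $j$ times gives a scaling in which $t_0A$ is $2\kappa$-bounded. In that scaling,
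$$A^*=\sum_{k\ge0}\left(\frac{(t_0A)^*\,t_0A}{4m\kappa}\right)^k(t_0A)^*.$$
Since $(t_0A)^*\,t_0A\le(t_0A)^*$, the matrix in parentheses has row sums at most $1/2$. Thus $A$ is $4\kappa$-bounded in this scaling, and Proposition 7 completes the proof. ∎

### 3.6 Nonlinear recursion

**Proposition 9.** *Take a quadratic system with $m$ monomials and coefficients at most $U$, and a set of target unknowns whose values $w_i$ in the least solution are finite. For $0<\sigma\le1/2$, with probability at least $1-\delta$ one can compute estimates of all targets satisfying*
$$0\le w_i-\hat w_i\le2\sigma\sum_{\tau\text{ a tree for }x_i}|\tau|\,w(\tau),$$
*in time $m\cdot\operatorname{polylog}(m,1/\sigma,1/\delta,\log U)$.*

*Proof.* In linear time, delete the unknowns with no derivation tree and the monomials containing them. Then delete the unknowns that are not reachable from a target. Each remaining unknown occurs in a tree for a target, so the least solution $w$ is now positive and finite.

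Write $(1-\sigma)F(x)=\tilde c+\tilde Bx+\tilde G(x,x)$. Let $q$ be the least solution of this damped system, and let $\mathcal J(x)$ be its Jacobian. Put $v=w-q$. Then $\sigma w\le v\le w$, and nonnegativity of the coefficients gives
$$\mathcal J(q)v\le(1-\sigma)\big(F(w)-F(q)\big)=v-\sigma w\le(1-\sigma)v.$$
Hence, whenever $0\le x\le q$, the diagonal entries of $\mathcal J(x)^k$ are at most $(1-\sigma)^k$. Theorem 2, transposed, therefore applies to $\mathcal J(x)$ with $\kappa=1/\sigma$.

We group trees by *Strahler number*, following Esparza, Kiefer and Luttenberger (2010b). A leaf has number 0. Any other node has the maximum of its children's numbers, plus one if it has two children with equal numbers. A tree with number $s$ has at least $2^s$ nodes. Its nodes with number $s$ form a path from the root.

Let $x^{(s)}$ be the damped weight of the trees with number $s$. Decomposing along that path gives
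$$x^{(0)}=\tilde B^*\tilde c,\qquad x^{(s)}=\mathcal J\big(x^{(0)}+\dots+x^{(s-1)}\big)^*\;\tilde G\big(x^{(s-1)},x^{(s-1)}\big).$$
Evaluate these formulas for $s\le\lceil\log_2(1/\sigma)\rceil$, using the earlier estimates as inputs and Theorem 2 with error $\sigma$. Output $\hat w=\sum_s\hat x^{(s)}$.

By monotonicity $\hat x^{(s)}\le x^{(s)}$, so every Jacobian is evaluated at a point below $q$. In the other direction, induction on $s$ gives
$$\hat x_i^{(s)}\ge\sum_{\tau\text{ for }x_i\text{ with number }s}(1-\sigma)^{2|\tau|}\,w(\tau).$$
Indeed, the induction hypothesis covers the subtrees hanging from the path. Damping costs one factor $1-\sigma$ per node of the path, and the solver costs one more factor for the whole path.

Now $(1-\sigma)^{2|\tau|}\ge1-2\sigma|\tau|$. Every tree whose Strahler number is too large to be included has $2\sigma|\tau|\ge1$. This proves the error bound.

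Finally, (2) shows that each round increases $\log\log$ of an upper bound on all numbers used by $O(\log m)$, provided that this bound is at least $mU/\sigma$. There are $O(\log(1/\sigma))$ rounds, so every call to Theorem 2 takes time $\tilde O(m)$. ∎

*Proof of Theorem 1.* Apply Proposition 9 to the system of Lemma 5, with the instances of $Q$ as targets. For each answer $f$ we have $\sum_\tau|\tau|w(\tau)=O(L)\,w(f)$. Taking $\sigma$ to be a small constant times $\varepsilon/L$ gives
$$(1-\varepsilon/2)\,w(f)\le\hat w(f)\le w(f).$$
Dividing by $\sum_f\hat w(f)$ gives every probability within a factor $1\pm\varepsilon$. ∎

## 4 Related Work

### 4.1 Recursive probabilistic programs

Lemma 5 extends TensorLog's message passing using standard ideas. Our condition on calls adapts the strongly regular grammars of Mohri and Nederhof (2001). Zhao et al. (2024) construct small groundings of Datalog programs over semirings. They evaluate them quickly over semirings of finite rank and over totally ordered absorptive semirings. Neither class contains the nonnegative reals with ordinary sum and product.

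Newton's method for systems with nonnegative coefficients was developed by Etessami and Yannakakis (2009) and Esparza, Kiefer and Luttenberger (2010a, 2010b). Further bounds are due to Etessami, Stewart and Yannakakis (2012) and Stewart, Etessami and Yannakakis (2015). These analyses bound the number of iterations and the precision, and leave a general linear system to be solved in each iteration. The recurrence in Section 3.6 is Newton's method written without subtraction. Theorem 2 makes each of its steps nearly linear in cost.

### 4.2 Fast linear solvers

The additive solver of Ahmadinejad et al. (2019) builds on the directed Laplacian solver of M. B. Cohen et al. (2018). Applied directly to the problem of Theorem 2, it pays for the logarithms of the condition number and of the range of the solution. Both can be of order $n$ when the nonzero weights and $\kappa$ are constants.

The closest results concern entrywise approximation for *symmetric* diagonally dominant M-matrices. For polynomially bounded integer entries, Ghadiri, Nguyen and Yang (2026) use $\tilde O(m\sqrt n)$ bit operations, and Farfan, Ghadiri and Yang (2025) use $m\,n^{o(1)}$. Section 3.4 uses their idea of settling entries at decreasing thresholds. It also uses the latter paper's idea of locating those entries through a cover by sets of comparable entries.

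Theorem 2 needs neither symmetry nor diagonal dominance, and its overhead is polylogarithmic, although it counts arithmetic operations and not bits. To our knowledge, no almost linear entrywise bound was previously known for directed graphs in either cost model.

### 4.3 Shortest paths

Lemma 6 uses region growing (Leighton and Rao, 1999) and the heavy/light classification of Bernstein, Nanongkai and Wulff-Nilsen (2022). Ashvinkumar et al. (2024) build directed decompositions from multi-source distance queries. Haeupler, Jiang and Saranurak (2025) use overlapping pieces to cover paths. Lemma 6 carries these ideas from the length of one path to the sum over all walks. The update (3) is block Gauss–Seidel iteration, written as a block version of the push operation of Andersen, Chung and Lang (2006).

The recursion in Lemma 8 is modelled on the algorithm of Bernstein et al. for negative edge lengths. Indeed, Theorem 2 contains that problem. Given integer lengths $\ell$ with no negative cycle, put $A(u,v)=\Gamma^{-\ell(u,v)}/(2n)$ on each edge, where $\Gamma=8(2n)^n$. Then $\kappa=2$ is valid, and a factor-two estimate of $A^*(s,v)$ determines the distance from $s$ to $v$.

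## 5 Concluding Remarks

The linear-time theorem for non-recursive polytree-limited SDKGs extends, up to polylogarithmic factors and relative error $\varepsilon$, to all regular theories. The factor for recursion depth in TensorLog's unrolling is replaced by a polylogarithm of the mean proof size.

The method has limitations. It is randomized and branches on the weights, so it supplies forward and backward passes but not a fixed network. For non-recursive theories, the original exact algorithm remains preferable. We have not optimized the logarithmic factors, analyzed bit complexity, or run experiments. We also do not know whether nearly linear time is possible when typical proofs are exponentially large.

## Appendix A. Proofs

**Proof of Corollary 3.** For $\alpha\ge0$ with $\sum_f\alpha_fw(f)=1$, define
$$E_g(\alpha)=\sum_f\alpha_f\sum_{\tau\text{ for }f}w(\tau)\,\#_g(\tau),$$
where $\#_g(\tau)$ counts the leaves of $\tau$ that use the equation $x_g=\theta_g$. Termwise differentiation shows that the gradient is $E(\alpha')-E(\alpha'')$, with $\alpha'_f=1/Z$ and $\alpha''_f=y_f/w(f)$. On the boundary of the region of convergence, derivatives are taken from below.

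We have $\sum_gE_g(\alpha)\le L$. It therefore suffices to know $\alpha'$ and $\alpha''$ to relative error a small constant times $\varepsilon/L$, which the proof of Theorem 1 provides.

For either estimated vector $\alpha$, adjoin the usual outside equations
$$o_j=\alpha_j+\sum_io_i\,\frac{\partial F_i}{\partial x_j}(x),$$
where $\alpha_j=0$ for unknowns that are not answers. The enlarged system is quadratic and has $O(N)$ monomials. The values $o$ are linear in $\alpha$, so we may divide $\alpha$ by its largest entry for the computation and multiply back afterwards.

A tree for $o_g$ corresponds to a tree $\tau$ for some answer $f$, with one leaf for $g$ marked. It has $|\tau|$ nodes and weight $\alpha_fw(\tau)/\theta_g$. Hence $\theta_go_g=E_g(\alpha)$, which is finite. Proposition 9 estimates these quantities with total error at most
$$2\sigma\sum_f\alpha_f\sum_{\tau\text{ for }f}|\tau|^2w(\tau)=O(\sigma L^2).$$
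Take $\sigma$ to be a small constant times $\varepsilon/L^2$. ∎

**Proof of Theorem 4.** We store a vertex name on the call stack, a device familiar from lower bounds for Dyck reachability (see Chatterjee, Choudhary and Pavlogiannis, 2018). The theory is

```
p(X,Y) :- left(X,U),  p(U,V), left(Y,V).
p(X,Y) :- right(X,U), p(U,V), right(Y,V).
p(X,Y) :- e(X,U), e(U,V), e(V,Y).
p(X,Y) :- other(X,Y).
```

Take a simple graph with $m$ edges and no isolated vertices. Place its vertices at distinct leaves of a complete binary tree with $O(m)$ nodes and depth $h\ge1$. Let `left` and `right` be the child relations, and let `e` contain both orientations of each graph edge. Add the fact `other(root,no)`, where `no` is a new constant. All weights are 1.

The query `p(root,Y)` has the answer `no`, with one proof. Any other proof descends $h$ levels to a leaf, follows three graph edges, and ascends $h$ levels with matching directions. The two leaves then have the same address, so the three edges form a triangle. Conversely, each triangle gives such proofs. Thus `p(root,root)` has positive probability exactly when the graph has a triangle. Here $|\mathcal{DB}|=O(m)$ and $L=O(\log m)$, which proves the theorem. ∎

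Using a separate copy of `p` at each level turns this into a non-recursive theory of size $O(\log m)$. So even without recursion, a bound of $O(|\mathcal T|\,|\mathcal{DB}|)$ in terms of the written size of the theory would detect triangles in nearly linear time. This is why we use the inlined size $\|\mathcal T\|$.

## References

- Ahmadinejad, A., Jambulapati, A., Saberi, A., and Sidford, A. (2019). Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*.
- Andersen, R., Chung, F., and Lang, K. (2006). Local graph partitioning using PageRank vectors. *FOCS*.
- Ashvinkumar, V., Bernstein, A., Cao, N., Grunau, C., Haeupler, B., Jiang, Y., Nanongkai, D., and Su, H.-H. (2024). Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. *ESA*.
- Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C. (2022). Negative-weight single-source shortest paths in near-linear time. *FOCS*.
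- Chatterjee, K., Choudhary, B., and Pavlogiannis, A. (2018). Optimal Dyck reachability for data-dependence and alias analysis. *POPL*.
- Cohen, M. B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A., and Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.
- Cohen, W. W., Yang, F., and Mazaitis, K. R. (2017). TensorLog: deep learning meets probabilistic databases. arXiv:1707.05390.
- Esparza, J., Kiefer, S., and Luttenberger, M. (2010a). Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* arXiv:1001.0340.
- Esparza, J., Kiefer, S., and Luttenberger, M. (2010b). Newtonian program analysis. *J. ACM*.
- Etessami, K., Stewart, A., and Yannakakis, M. (2012). Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. *STOC*. arXiv:1201.2374.
- Etessami, K., and Yannakakis, M. (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM*.
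- Farfan, A., Ghadiri, M., and Yang, J. (2025). Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv preprint.
- Ghadiri, M., Nguyen, H.-A., and Yang, J. (2026). Entrywise approximation for matrix inversion and linear systems. *SODA*.
- Haeupler, B., Jiang, Y., and Saranurak, T. (2025). Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv preprint.
- Leighton, T., and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*.
- Mohri, M., and Nederhof, M.-J. (2001). Regular approximation of context-free grammars through transformation. In *Robustness in Language and Speech Technology*.
- Stewart, A., Etessami, K., and Yannakakis, M. (2015). Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. *J. ACM*. arXiv:1302.3741.
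- Zhao, H., Deep, S., Koutris, P., Roy, S., and Tannen, V. (2024). Evaluating Datalog over semirings: a grounding-based approach. arXiv:2403.12436.
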